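# Scheduling to Minimize Age of Information in Jointly Markov Networks with Power Constraints: A Simulation-Based Policy and an Order-Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a controller that collects updates from $N$ power constrained users, at most $M$ per slot, when fading is correlated both across users and over time. The channels are driven by an arbitrary stationary Markov process that the controller observes and can simulate. Scheduled transmissions always succeed, at an energy cost that depends on the channel. We ask how closely the minimum *Age of Information* (AoI) can be approached in polynomial time.

We first write AoI minimization as a problem of covering time windows. Next we solve its fractional version approximately by a stack of index policies whose depth depends only on the accuracy. Finally, we round and truncate the result. For every fixed $\varepsilon>0$, the policy meets the bandwidth constraint in every slot and all expected average power constraints. Its AoI is within a factor $\min\{3,\,1+\sqrt{2/(\pi M)}+2/M\}+\varepsilon$ of the best non-anticipative policy, and the minimum AoI can be estimated within the same factor. The number of operations and simulator calls per slot is polynomial in $N$ and in the largest ratio of transmit energy to power budget. It does not depend on the number of network states or on a mixing time.

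Conversely, there is a constant $c>0$ such that, for every fixed $M$, estimating the minimum AoI within $1+c/\sqrt M$ is NP-hard. The best polynomial-time approximation factor for fixed $M$ is therefore $1+\Theta(1/\sqrt M)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For independent users, we also show that the worst-case ratio between the minimum AoI and its time-average relaxation is $1+\sqrt{2/(\pi M)}+O(1/M)$.

## I. Introduction

Monitoring and control applications need fresh data from many devices that share a wireless medium and have little energy. The channels of these devices are seldom independent. A passing vehicle blocks several links at once, an interferer degrades a whole area, and such events last for many slots. A good scheduler must anticipate which users will soon compete for the same transmission opportunities.

Freshness is commonly measured by the *Age of Information* (AoI) [1]. For memoryless channels, multi-user policies within constant factors of the optimum are given in [4], [5]. A single power constrained link with time-correlated fading is treated in [6]. Adversarial channels that the scheduler cannot observe are treated in [7].

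Tang, Wang, Song and Song [2] combined multi-state fading, individual power budgets and a hard bandwidth limit. They asked what minimum AoI such a network can reach, and which policies come close to it. They replace the bandwidth limit by a time average, as in Whittle's relaxation [8], solve one linear program (LP) per user, and truncate the resulting requests. They report an $O(1/\sqrt N)$ gap when $M/N$ is fixed, first for i.i.d. channels [2] and then for Markov channels [3]. The wider theory of weakly coupled systems now gives $O(1/\sqrt N)$ gaps under synchronization or mixing conditions [9], [10]. It also gives faster rates in some settings [11], and index policies under individual constraints [12].

This decomposition relies on independence between users. Under correlated fading, the relaxed bound can be too small by an unbounded factor (Section V-B). Dynamic programming still applies, but the channels alone may have $Q^N$ joint states when each link has $Q$ states.

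Recent work on multistage stochastic programming offers a way to avoid enumerating states. Cetin, Chen and Goldberg [13] and Zhang and Jaillet [14] evaluate the iterates of a gradient method by nested simulation. Their cost is exponential in the number of iterations. That number depends on sparsity or Lipschitz parameters, which for AoI grow with the time between updates. These results therefore do not directly give a polynomial-time policy when $N/M$ is large or the budgets are small.

In this paper, we take up the question of [2] for an arbitrary stationary Markov network state that is observed and can be simulated. Our contributions are the following.

- **A near-optimal policy under correlation.** For fixed $\varepsilon>0$, we give a feasible policy within a factor $\gamma_M+\varepsilon$ of the optimum, where $\gamma_M\le\min\{3,\,1+\sqrt{2/(\pi M)}+2/M\}$ (Theorem 3). Its cost is polynomial in $N$ and in the largest energy-to-budget ratio. The main step is a nested simulation of depth $O(\varepsilon^{-4})$, whatever the network parameters. To our knowledge, no earlier polynomial-time policy approaches the optimum as $M$ grows when channels are correlated both across users and over time.

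- **A hardness bound of the same order.** For every fixed $M$, estimating the minimum AoI within $1+c/\sqrt M$ is NP-hard, even with two channel states and equal budgets (Theorem 4). Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable bound can remove the square-root loss in this model.

- **The worst-case accuracy of the relaxed bound.** For independent users, the relaxed bound of [2], [3] is within $\gamma_M$ of the optimum for all $N$, all budgets and all stationary Markov channels. The coefficient $\sqrt{2/\pi}$ is the best possible (Theorem 5).

Several ingredients come from earlier work. Nested simulation of an iterative method is from [13], [14]. Covering formulations with threshold rounding have been used for TCP acknowledgement [15] and single-user AoI [16], and the rounding is systematic sampling [17]. Letting requests follow a virtual system is the idea of [9]. Our truncation is a contention resolution scheme [18], and the same Poisson quantity appears in the correlation gap of [19]. The multiplier update is drift-plus-penalty [20]. The hardness proof adapts the amplification of set splitting in [21].

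Section II states the model. Section III constructs a fractional schedule for given energy prices. Section IV determines the prices and enforces the hard constraint. Section V gives the performance limits, and Section VI concludes.

*Notations:* We write $[T]=\{1,\dots,T\}$ and $a^+=\max\{a,0\}$. A *window* is a nonempty interval of slots. For a sequence $p$ and a window $I$, let $p(I)=\sum_{t\in I}p(t)$. For arrays indexed by users and slots, let $\langle c,p\rangle=\sum_{n,t}c_n(t)p_n(t)$.

## II. System Model and Problem Formulation

### A. Network Model

A controller serves $N$ users in slots $t=1,2,\dots$. Let $u_n(t)\in\{0,1\}$ indicate that user $n$ transmits in slot $t$. The bandwidth $M\le N$ imposes
$$\sum_{n=1}^N u_n(t)\le M\quad\text{for all }t.\tag{1}$$

The *network state* $z(t)$ is a stationary, time-homogeneous Markov process on a standard Borel space. Scheduling does not affect it, and the controller observes it at the start of slot $t$. The channel state $q_n(t)\in[Q]$ of each user is a function of $z(t)$. As in [2], a transmission in channel state $q$ always succeeds and uses energy $\omega(q)$, where $0\le\omega(1)<\dots<\omega(Q)$.

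The controller has a *simulator*. One call draws either a state from the stationary law or a successor of a given state, and reports the corresponding channel states. We assume no independence, ergodicity or mixing. Examples include the channels of [2], [3], any joint Markov chain on $[Q]^N$, and fading driven by the observed motion of blockers.

### B. Age of Information

The AoI of user $n$ starts at $x_n(1)=1$. It evolves as $x_n(t+1)=1$ if $u_n(t)=1$, and $x_n(t+1)=x_n(t)+1$ otherwise.

Call a window $I$ *empty* for user $n$ if $u_n(I)=0$. Then $x_n(t+1)-1$ is the number of empty windows that end at $t$. Hence
$$\sum_{t=1}^{T+1}x_n(t)=T+1+\big|\{I\subseteq[T]:u_n(I)=0\}\big|.\tag{2}$$

### C. Problem Formulation

A *non-anticipative* policy $\pi$ chooses $u(t)$ from $z(1),\dots,z(t)$ and randomness independent of $z$. All policies below are of this kind. The average AoI of $\pi$ is
$$J(\pi)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{t=1}^T\sum_{n=1}^N x_n(t).$$
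User $n$ has a power budget $\mathcal E_n>0$. With the normalized energy $w_n(t)=\omega(q_n(t))/\mathcal E_n$, the power constraints are
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T u_n(t)w_n(t)\le1\quad\text{for all }n.\tag{3}$$

**Problem 1 (Hard bandwidth).** Find $J^*=\inf J(\pi)$ over policies that satisfy (1) and (3).

**Problem 2 (Relaxed bandwidth [2]).** Find $J_{\mathrm R}=\inf J(\pi)$ over policies that satisfy (3) and
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{n=1}^N u_n(t)\le M.\tag{4}$$

Clearly $J_{\mathrm R}\le J^*$. Running times are measured in terms of $N$ and the time scale
$$H=\Big\lceil\max\Big\{\frac NM,\ \max_n\frac{\omega(Q)}{\mathcal E_n}\Big\}\Big\rceil .$$
Serving each user once every $H$ slots is feasible. Thus $F^*:=J^*-\frac12$ satisfies $\frac12\le F^*\le\frac H2$.

Our guarantees use the constant
$$\gamma_M=1+\frac2M\,\mathbb E(Y+1-M)^+,\qquad Y\sim\mathrm{Poisson}(M).$$
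We have $(Y+1-M)^+\le Y$. Also $\mathbb E(Y-M)^+=M\Pr(Y=M)\le\sqrt{M/(2\pi)}$ by Stirling's bound. Therefore
$$\gamma_M\le\min\Big\{3,\ 1+\sqrt{\frac2{\pi M}}+\frac2M\Big\}.\tag{5}$$

## III. Scheduling by Window Covering

In this section we allow fractional transmissions but continue to control the load in every slot. We reduce the problem to frames of finite length, and then solve the frame problem approximately for fixed energy prices.

### A. Fractional Schedules

For $p:[T]\to[0,\infty)$, define
$$B_T(p)=\frac{T+1}2+\sum_{I\subseteq[T]}(1-p(I))^+,$$
where the sum is over windows. For a random array $p=(p_n(t))$, define
$$F(p)=\limsup_{T\to\infty}\frac1{NT}\sum_n\mathbb E B_T(p_n).$$
By (2), a policy with decisions $u$ has $J(\pi)=F(u)+\frac12$.

If $p$ is integer valued, list each slot $t$ exactly $p(t)$ times, as $t_1\le\dots\le t_\ell$. Put $t_0=0$ and $t_{\ell+1}=T+1$. The *gaps* of $p$ are $g_i=t_i-t_{i-1}$ for $i\in[\ell+1]$.

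**Lemma 1.** Let $p:[T]\to[0,\infty)$.

1. If $p$ is integer valued, then $B_T(p)=\frac12\sum_i g_i^2$.
2. Let $U$ be uniform on $[0,1)$ and set
$$s(t)=\lfloor U+p([t])\rfloor-\lfloor U+p([t-1])\rfloor.\tag{6}$$
Then $\mathbb E s(t)=p(t)$ and $\mathbb E B_T(s)=B_T(p)$. If $p\le1$, then $s$ is binary.
3. For each integer $h\ge0$, at most $(2h+1)B_T(p)$ windows have $p(I)\le h$.
4. For $0\le a\le\frac12$, we have $B_T((1-a)p)\le(1+5a)B_T(p)$.

*Proof.* 1) There are $\sum_i g_i(g_i-1)/2$ empty windows, and $\sum_i g_i=T+1$.

2) The sum $s(I)$ equals $\lfloor p(I)\rfloor$ or $\lceil p(I)\rceil$, and its mean is $p(I)$. The function $(1-y)^+$ is linear between consecutive integers.

3) First let $p$ be integer valued. At most $B_T(p)$ windows are empty. For $j\ge1$, exactly $g_ig_{i+j}$ windows contain the listed points $t_i,\dots,t_{i+j-1}$ and no others. By Cauchy–Schwarz, $\sum_i g_ig_{i+j}\le2B_T(p)$. Summing over $j\le h$ proves the claim. For general $p$, the inequality $p(I)\le h$ implies $s(I)\le h$. Apply the integer case to $s$ and take expectations.

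4) For $y\ge0$ we have $(1-(1-a)y)^+\le(1-y)^++a\mathbf 1\{y\le2\}$. Use part 3 with $h=2$. ∎

### B. Reduction to Frames

Fix $0<\delta\le1/100$. A *frame* consists of $L=\lceil H^2/\delta^3\rceil$ consecutive slots, which we relabel $1,\dots,L$. A *frame policy* is a non-anticipative policy for these slots, with $z(1)$ drawn from the stationary law. For an array $p$ on a frame, let
$$b(p)=\frac1{NL}\sum_n B_L(p_n),\qquad e_n(p)=\frac1L\sum_{t=1}^L p_n(t)w_n(t).$$
The next two lemmas pass from the infinite horizon to a frame and back. Both are proved in Appendix A.

**Lemma 2.** Let $\pi$ satisfy (3) with $J(\pi)<\infty$, and let $\zeta>0$. There is a frame policy $u^*$ with
$$\mathbb E b(u^*)\le J(\pi)-\tfrac12+\delta,\qquad \mathbb E e_n(u^*)\le1+\zeta\quad\text{for all }n.$$
If $\pi$ satisfies (1), then so does $u^*$. If $\pi$ satisfies (4), then $\mathbb E\sum_{n,t}u^*_n(t)\le(1+\zeta)LM$.

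**Lemma 3.** Let $\tilde p$ be a random array with entries in $[0,1+\delta]$. Cut the time axis of each user into consecutive frames, after fewer than $L$ initial slots. Suppose that every frame of user $n$ has $\mathbb E B_L(\tilde p_n)\le Lb_n$ and $\mathbb E e_n(\tilde p)\le1+2\delta$. Then
$$p_n(t)=(1-3\delta)\tilde p_n(t)+\delta/H\tag{7}$$
lies in $[0,1]$, satisfies (3) in place of $u$, and has
$$F(p)\le(1+15\delta)\frac1N\sum_n b_n+\delta.$$
Moreover, $\sum_n\tilde p_n(t)\le(1+\delta)M$ implies $\sum_n p_n(t)\le M$. The same implication holds for the expectations of these sums.

### C. Layered Index Policy for Fixed Prices

Fix prices $\lambda_n\ge0$, and put $c_n(t)=\lambda_nw_n(t)$. The cost of an array on one frame is
$$\Phi_\lambda(p)=\sum_n B_L(p_n)+\langle c,p\rangle=NL\Big(b(p)+\frac1N\sum_n\lambda_ne_n(p)\Big).$$
Set
$$r=\lceil642/\delta\rceil,\qquad K=r^4,\qquad S=r^2L^4 .$$

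We run $K+1$ virtual schedulers $v^0,\dots,v^K$, called *layers*. In each slot they decide in the order $0,1,\dots,K$. Each layer gives every user an index and selects the $M$ largest positive indices, or all positive indices if there are fewer. Ties are broken by user number. We write $v^k_n(t)=1$ when layer $k$ selects user $n$, and $v^k_n(t)=0$ otherwise.

*Layer 0.* Let $a_n(t)$ be the time since layer 0 last selected user $n$ before slot $t$, with $a_n(t)=t$ if it has not done so. The index is $a_n(t)^2-c_n(t)$.

**Lemma 4.** On every sample path, $\Phi_\lambda(v^0)\le128\,\Phi_\lambda(u)$ for every binary array $u$ that satisfies (1).

The proof is in Appendix B. Layer 0 determines which windows the other layers must attend to. Define the set of *critical* pairs
$$\mathcal I=\{(n,I): I\subseteq[L],\ v^0_n(I)<r\}.$$

*Layers $k\ge1$.* The *deficit* of a pair after $k$ layers is
$$d^k_{n,I}=k-\sum_{j=1}^k v^j_n(I),\qquad d^0_{n,I}=0.$$
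Let $\phi(d)=\min\{1,d^+/r^2\}$. The gain from selecting user $n$ in slot $t$ of layer $k$ is
$$G^k_n(t)=\sum_{I\ni t:\ (n,I)\in\mathcal I}\phi\Big(d^{k-1}_{n,I}+1-v^k_n(I\cap[t-1])\Big).\tag{8}$$

This gain is not known in slot $t$. However, it depends on the future only through layers $0,\dots,k-1$, so layer $k$ can estimate it as follows.

1. Simulate $z(t+1),\dots,z(L)$ from the current state $z(t)$.
2. On this path, continue layers $0,\dots,k-1$ from their present histories, with fresh randomness. These layers make their own recursive simulations.
3. Evaluate (8) on the result.

Let $\hat G^k_n(t)$ be the average over $S$ independent repetitions. The index of user $n$ in layer $k$ is $\hat G^k_n(t)-c_n(t)$.

The output is the non-anticipative array
$$p^\lambda=\frac1r v^0+\frac1K\sum_{k=1}^K v^k.$$

**Theorem 1.** The array $p^\lambda$ satisfies $p^\lambda_n(t)\le1+\delta$ and $\sum_n p^\lambda_n(t)\le(1+\delta)M$. For every frame policy $u^*$ that satisfies (1),
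$$\mathbb E\Phi_\lambda(p^\lambda)\le(1+\delta)\,\mathbb E\Phi_\lambda(u^*).$$
Computing $p^\lambda$ on a frame takes $N(H/\delta)^{O(\delta^{-4})}$ arithmetic operations and simulator calls.

*Proof.* See Appendix C. The idea is that each layer favors the windows that earlier layers have covered too rarely. Averaging the layers leaves an error of $O(r^{-2})$ per critical pair. By Lemmas 1 and 4, the number of critical pairs is $O(r)$ times the optimal cost. The relative error is therefore $O(1/r)$, regardless of $N$, $M$, $L$ and $\lambda$. ∎

## IV. Multi-User Opportunistic Scheduling

We now choose the prices so that the power budgets are respected, and then turn the fractional schedule into transmissions.

### A. Determination of the Lagrange Multipliers

Let $\mu=\delta/(2H^2)$ and $R=\lceil8NH^3/\delta^3\rceil$. Start from $\lambda^1=0$. In step $j$, run the layered policy with prices $\lambda^j$ on a newly simulated frame. Record the values $b^j$ and $e^j_n$ of its output, and set
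$$\lambda^{j+1}_n=\big(\lambda^j_n+\mu(e^j_n-1-\delta)\big)^+.\tag{9}$$

Before each real frame, carry out this procedure afresh and draw $j$ uniformly from $[R]$. Let $\tilde p$ be the output of the layered policy on the real frame with prices $\lambda^j$.

**Lemma 5.** In every frame,
$$\mathbb E b(\tilde p)\le(1+\delta)(F^*+\delta)+\delta,\qquad \mathbb E e_n(\tilde p)\le1+2\delta\quad\text{for all }n.$$

*Proof.* The prices are independent of the real channels, and a real frame has the same law as a simulated one. Hence the two expectations are the averages over $j\in[R]$ of $\mathbb E b^j$ and $\mathbb E e^j_n$.

Let $A=(1+\delta)(F^*+\delta)$, so that $A\le H$. Condition on $\lambda^j$ and apply Theorem 1 to the frame policies of Lemma 2. Letting $\zeta\to0$ and $J(\pi)\to J^*$ gives
$$\mathbb E\Big[b^j+\frac1N\sum_n\lambda^j_n(e^j_n-1-\delta)\Big]\le A.$$
Put $\Lambda_j=\mathbb E\|\lambda^j\|_2^2/N$. Since $|e^j_n-1-\delta|\le2H$, squaring (9) yields
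$$\Lambda_{j+1}-\Lambda_j\le2\mu(A-\mathbb E b^j)+4\mu^2H^2 .$$
Sum over $j\in[R]$. Since $\Lambda_1=0\le\Lambda_{R+1}$, we get $\mathbb E b(\tilde p)\le A+2\mu H^2=A+\delta$. Since $b^j\ge0$, we also get $\Lambda_{R+1}\le8R\mu^2H^3/\delta$.

Finally, (9) implies $\lambda^{R+1}_n\ge\mu\sum_{j\le R}(e^j_n-1-\delta)$. Therefore
$$\mathbb E e_n(\tilde p)\le1+\delta+\frac{\sqrt{N\Lambda_{R+1}}}{\mu R}\le1+2\delta.\qquad∎$$

### B. Scheduling under the Hard Bandwidth Constraint

Suppose that users issue binary *requests* $s_n(t)$. *Uniform truncation* serves all requests of a slot if there are at most $M$. Otherwise it serves $M$ of them, chosen uniformly with fresh randomness. Rejected requests are discarded and do not affect later requests.

The same users may collide many times in a row, and the cost of a run of rejections is quadratic in its length. The next theorem bounds this cost without any assumption on dependence over time.

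**Theorem 2.** Suppose that, conditionally on some $\sigma$-field $\mathcal G$, the request sequences $s_1,\dots,s_N$ are independent and
$$\sum_n\Pr(s_n(t)=1\mid\mathcal G)\le M\quad\text{for all }t.$$
Then the decisions $u$ of uniform truncation satisfy $\mathbb E B_T(u_n)\le\gamma_M\,\mathbb E B_T(s_n)$ for every $n$ and $T$.

*Proof.* Fix $n$ and condition on all requests. Let $t_1<\dots<t_\ell$ be the request slots of user $n$ in $[T]$, with gaps $g_i$. Let $Y_i$ be the number of other users that request in slot $t_i$. The requests of user $n$ are rejected independently, with probabilities $D_i=(1-M/(Y_i+1))^+$. The corresponding odds are
$$\rho_i=\frac{D_i}{1-D_i}=\frac{(Y_i+1-M)^+}M .$$

Let $\xi_i$ be the distance from $t_i$ back to the last served request at or before $t_i$, or back to $0$ if there is none. Put $\xi_0=0$. By Lemma 1,
$$2B_T(u_n)=\sum_{i=1}^{\ell+1}\big[(\xi_{i-1}+g_i)^2-\xi_{i-1}^2\big]=\sum_{i=1}^{\ell+1}g_i^2+2\sum_{i=1}^{\ell}\xi_ig_{i+1}.$$
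The conditional means $h_i$ of $\xi_i$ satisfy
$$h_i=D_i(h_{i-1}+g_i)=D_ih_{i-1}+(1-D_i)\rho_ig_i .$$
If $D_i>0$, apply convexity of the square and divide by $D_i$. This gives $(1+1/\rho_i)h_i^2\le h_{i-1}^2+\rho_ig_i^2$. Since $2h_ig_{i+1}\le h_i^2/\rho_i+\rho_ig_{i+1}^2$, we obtain
$$2h_ig_{i+1}\le h_{i-1}^2-h_i^2+\rho_i(g_i^2+g_{i+1}^2).$$
This also holds if $D_i=0$, because then $h_i=0$. Summing over $i$ shows that
$$\mathbb E[2B_T(u_n)\mid s]\le\sum_{i=1}^{\ell+1}g_i^2+\sum_{i=1}^{\ell}\rho_i(g_i^2+g_{i+1}^2).\tag{10}$$

Each term in (10) involves the load of at most one slot. Given $\mathcal G$ and $s_n$, the variable $Y_i$ is a sum of independent Bernoulli variables with total mean at most $M$. A convex function $f$ on the nonnegative integers lies above the line through its values at $0$ and $1$. Hence replacing a Bernoulli summand by a Poisson variable with the same mean cannot decrease the mean of a convex function of the sum.

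The function $(y+1-M)^+$ is convex and nondecreasing, so $\mathbb E[\rho_i\mid\mathcal G,s_n]\le(\gamma_M-1)/2$. Substituting this in (10) proves the theorem. ∎

Given $0<\varepsilon\le1$, put $\delta=\varepsilon/100$. The policy $\pi_\varepsilon$ works as follows.

- Compute $\tilde p$ frame by frame as in Section IV-A, and form $p$ by (7).
- Turn each $p_n$ into requests $s_n$ by (6). Each user has its own independent variable $U_n$, drawn once.
- Apply uniform truncation.

**Theorem 3.** For every network of Section II, the policy $\pi_\varepsilon$ satisfies (1) and (3), and
$$J(\pi_\varepsilon)-\tfrac12\le(\gamma_M+\varepsilon)\big(J^*-\tfrac12\big).$$
In particular, $J(\pi_\varepsilon)\le(\gamma_M+\varepsilon)J^*$. The policy uses $N^2(2H/\varepsilon)^{O(\varepsilon^{-4})}$ arithmetic operations and simulator calls per frame. Within the same bound, one can compute a number $\hat J$ such that $J^*\le\hat J\le(\gamma_M+\varepsilon)J^*$ with probability at least $2/3$.

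*Proof.* By Theorem 1 and Lemmas 3 and 5, the array $p$ has entries in $[0,1]$ and satisfies (1) and (3) in place of $u$. Its cost is at most
$$\bar F:=(1+15\delta)\,\mathbb E b(\tilde p)+\delta .$$
Since $F^*\ge\frac12$, Lemma 5 gives $\mathbb E b(\tilde p)\le(1+6\delta)F^*$. Hence $\bar F\le(1+25\delta)F^*$.

Let $\mathcal G$ be generated by the entire processes $z$ and $p$. Given $\mathcal G$, the request sequences are independent, and $\Pr(s_n(t)=1\mid\mathcal G)=p_n(t)$. Since $u\le s$, the power constraints hold. Constraint (1) holds by truncation. Theorem 2 and Lemma 1 give
$$J^*-\tfrac12\le J(\pi_\varepsilon)-\tfrac12\le\gamma_M F(p)\le\gamma_M\bar F\le\gamma_M(1+25\delta)F^*.$$
This proves the guarantee, because $\gamma_M\le3$. Each frame needs at most $R+1$ runs of the layered policy, which gives the running time.

For the estimate, note that $0\le b(\tilde p)\le2L$. By Chebyshev's inequality, $O(L^2/\delta^2)$ independent simulated frames give a number $F'$ within $\delta$ of $\bar F$, with probability at least $2/3$. Set $\hat J=\frac12+\gamma_M(F'+\delta)$. On that event,
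$$J^*\le\hat J\le\tfrac12+\gamma_M(1+29\delta)F^*\le(\gamma_M+\varepsilon)J^*.\qquad∎$$

Consider the regime of [2], where $M/N$ is fixed, and suppose that the energy-to-budget ratios are bounded. Then $H$ is bounded. For fixed $\varepsilon$, Theorem 3 gives the factor $1+\varepsilon+O(1/\sqrt N)$ with $O(N^2)$ operations and simulator calls per slot, whatever the correlation.

## V. Performance Limits

### A. Correlated Users

In this part, the simulator is given as a randomized program. *Polynomial time* means polynomial in $N$, $H$, the input length and the running time of the simulator.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every fixed $M\ge1$, it is NP-hard to approximate $J^*$ within a factor $1+c/\sqrt M$. This holds even when $Q=2$, all budgets are equal, the network state is finite, and both $H$ and the running time of the simulator are polynomial in $N$.

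*Proof.* See Appendix D. In the network constructed there, the controller would like to alternate between two halves of the users. The channels repeatedly place the users in random groups of size $4M$, and half of each group can be served cheaply. It is NP-hard to tell whether some bisection splits every group evenly, or every bisection leaves an expected imbalance of order $\sqrt M$ per group. ∎

**Corollary 1.** For fixed $M$, let $\alpha_M$ be the infimum of the factors within which a randomized polynomial-time algorithm can approximate $J^*$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
$$1+\frac c{\sqrt M}\le\alpha_M\le\min\Big\{3,\ 1+\sqrt{\frac2{\pi M}}+\frac2M\Big\}.$$

*Proof.* Combine Theorems 3 and 4 with (5). ∎

### B. Independent Users

We call the users *independent* if $z=(z_1,\dots,z_N)$, where the $z_n$ are independent stationary Markov processes and $q_n(t)$ is a function of $z_n(t)$.

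**Theorem 5.** For independent users,
$$J^*-\tfrac12\le\gamma_M\big(J_{\mathrm R}-\tfrac12\big).$$
Conversely, for each $M$, the supremum of $J^*/J_{\mathrm R}$ over networks of independent users with finite-state chains $z_n$ is at least $1+2M^Me^{-M}/M!$. Hence the worst-case ratio for independent users is
$$1+\sqrt{\frac2{\pi M}}+O\Big(\frac1M\Big).$$

The proof is in Appendix E.

When the stationary single-user policies of [2], [3] are available, nested simulation is unnecessary. Each user runs its LP policy on a virtual age, which starts in steady state and is reset at every request. Theorem 2 then applies with trivial $\mathcal G$. The resulting policy meets every budget and is within $\gamma_M$ of the LP value.

Independence is needed in Theorem 5. Take $N=MP$, $\omega(1)=\mathcal E_n=1$ and $\omega(2)=4P^2$. Let all users be in state 1 together once every $P$ slots, and in state 2 otherwise. Serving everyone in those slots shows that $J_{\mathrm R}\le(P+1)/2$. Under (1) and (3), however, the average update rate per user is at most $1/P^2+1/(4P^2)$. By Lemma 1 and convexity, the average AoI is at least half the reciprocal of this rate. Thus $J^*\ge2P^2/5$.

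## VI. Conclusions

We studied AoI minimization under bandwidth and power constraints, for a stationary Markov network state that is observed and can be simulated. Window covering, layered index policies and uniform truncation give a feasible policy within $\gamma_M+\varepsilon$ of the optimum. For fixed $M$, the best polynomial-time approximation of the minimum AoI has relative error of order $1/\sqrt M$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For independent users, the time-average relaxation has a worst-case error of the same order, with coefficient $\sqrt{2/\pi}$.

The degree of our polynomial grows as $\varepsilon^{-4}$ with a large constant, so the layered policy is not practical as stated. Reducing this degree, and finding the exact coefficient in Corollary 1, remain open.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* Let $\sigma$ be independent and uniform on $\{0,\dots,T-1\}$. Put $u^*(t)=u(\sigma+t)$ for $t\in[L]$. By stationarity, the states $z(\sigma+1),\dots,z(\sigma+L)$ have the law of a frame.

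Given $z(\sigma+1)$, the offset $\sigma$ and the earlier states are independent of the later states. They can therefore be generated from $z(\sigma+1)$ and independent randomness. This makes $u^*$ a frame policy, and it satisfies (1) whenever $\pi$ does.

Each slot and each window lies in at most $L$ of the $T$ possible frames. Hence the expected energy of each user, the expected number of transmissions and the expected number of empty windows in the frame are at most $L/T$ times the corresponding totals over $[T+L]$. By (2),
$$\limsup_{T\to\infty}\mathbb E b(u^*)\le\frac{L+1}{2L}+J(\pi)-1<J(\pi)-\tfrac12+\delta.$$
The other bounds follow from (3) and (4) for large $T$. ∎

*Lemma 3.* We have $w_n(t)\le H$, $N\le MH$ and $(1-3\delta)(1+2\delta)+\delta\le1$. These give the claims on range, power and bandwidth.

In each frame, Lemma 1 gives
$$B_L(p_n)\le B_L((1-3\delta)\tilde p_n)\le(1+15\delta)B_L(\tilde p_n).$$
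It remains to count windows that cross a frame boundary. A window with $p_n(I)<1$ is shorter than $H/\delta$. At most $(H/\delta)^2\le\delta L$ such windows cross a given boundary, and each costs at most one. The initial slots contribute a bounded amount. Summing over frames proves the bound on $F(p)$. ∎

## Appendix B: Proof of Lemma 4

Let $X=2\sum_n B_L(v^0_n)$ and $X'=2\sum_n B_L(u_n)$. These are the sums of squared gaps of $v^0$ and of $u$. When layer 0 selects user $n$, the value $a_n(t)$ is the gap just completed. Layer 0 also maximizes the sum of selected indices in every slot. Hence
$$X-\langle c,v^0\rangle\ge\langle a^2-c,v^0\rangle\ge\langle a^2,u\rangle-\langle c,u\rangle.\tag{11}$$

Consider a gap of $v^0_n$ from $t$ to $t+g$. Its second half is the real interval $[t+g/2,\,t+g]$. There are two cases.

- The second half contains at least eight transmissions of $u_n$. Each has $a_n\ge g/2$, so together they contribute at least $2g^2$ to $\langle a^2,u\rangle$.
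- It contains at most seven. They cut it into at most eight pieces, each inside a gap of $u_n$. The squared lengths of the pieces sum to at least $g^2/32$.

For each user, the pieces from the second case have disjoint interiors. Their squared lengths, summed over all users, therefore total at most $X'$. So the gaps of the second case contribute at most $32X'$ to $X$, and
$$\langle a^2,u\rangle\ge2(X-32X').$$
With (11), this gives $X+\langle c,v^0\rangle\le64X'+\langle c,u\rangle$. The left side is at least $\Phi_\lambda(v^0)$, and the right side is at most $128\,\Phi_\lambda(u)$. ∎

## Appendix C: Proof of Theorem 1

Each layer satisfies (1) and $1/r\le\delta$, which gives the bounds on the entries and the load. Let $\Phi^*=\mathbb E\Phi_\lambda(u^*)$, so that $\Phi^*\ge NL/2$. Lemmas 1 and 4 give
$$\mathbb E|\mathcal I|\le256\,r\,\Phi^*,\qquad \mathbb E\langle c,v^0\rangle\le128\,\Phi^*.\tag{12}$$

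**1) Comparison in one slot.** Fix $k\ge1$ and $t$. Let $\mathcal F$ be generated by the following:

- the states $z(1),\dots,z(t)$;
- the decisions of layers $0,\dots,k-1$ through slot $t$;
- the decisions of layer $k$ before slot $t$;
- the private randomness of $u^*$, which we take independent of the randomness of the layers.

Both $u^*(t)$ and $c(t)$ are $\mathcal F$-measurable. Lower layers never use the decisions or samples of layer $k$. By the Markov property, given $\mathcal F$, the true vector $G^k(t)$ and its $S$ simulated copies are independent and identically distributed.

Let $\bar G_n=\mathbb E[G^k_n(t)\mid\mathcal F]$. The decision $v^k(t)$ depends only on $\mathcal F$ and the copies. Omitting the argument $t$, we obtain
$$\begin{aligned}
\mathbb E\sum_n(G^k_n-c_n)(v^k_n-u^*_n)&=\mathbb E\sum_n(\bar G_n-c_n)(v^k_n-u^*_n)\\
&\ge\mathbb E\sum_n(\bar G_n-\hat G^k_n)(v^k_n-u^*_n)\\
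&\ge-\frac{NL^2}{\sqrt S}=-\frac Nr .
\end{aligned}$$
The first inequality holds because layer $k$ maximizes the sum of its indices subject to (1). The second holds because each copy of $G^k_n$ lies in $[0,L^2]$. Summing over $t$ gives
$$\mathbb E\langle G^k-c,v^k\rangle\ge\mathbb E\langle G^k-c,u^*\rangle-NL/r.\tag{13}$$

**2) Progress of one layer.** For an integer $d$, let $\psi(d)=\sum_{i\le d}\phi(i)$. Define
$$\Psi_k=\sum_{(n,I)\in\mathcal I}\psi(d^k_{n,I}),\qquad \Theta_k=\sum_{(n,I)\in\mathcal I}\phi(d^k_{n,I}).$$
Both are nonnegative, and both vanish at $k=0$.

To pass from $d^{k-1}$ to $d^k$, first raise every deficit by one, and then subtract the selections of layer $k$ in time order. Lowering a deficit from $d$ to $d-1$ reduces $\psi$ by $\phi(d)$. By (8),
$$\begin{aligned}
\Psi_k-\Psi_{k-1}&=\sum_{\mathcal I}\phi(d^{k-1}_{n,I}+1)-\langle G^k,v^k\rangle\\
&\le\Theta_{k-1}+|\mathcal I|/r^2-\langle G^k,v^k\rangle.
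\end{aligned}\tag{14}$$

Let $W^*$ be the number of pairs $(n,I)$ with $u^*_n(I)=0$. The argument of $\phi$ in (8) is at least $d^k_{n,I}$, and $\phi$ is nondecreasing with values in $[0,1]$. Hence
$$\langle G^k,u^*\rangle\ge\sum_{\mathcal I}\phi(d^k_{n,I})\,u^*_n(I)\ge\Theta_k-W^*.\tag{15}$$
Combining (13)–(15) yields
$$\begin{aligned}
&\mathbb E\big[(\Psi_k+\Theta_k)-(\Psi_{k-1}+\Theta_{k-1})+\langle c,v^k\rangle\big]\\
&\qquad\le\mathbb E\big[W^*+\langle c,u^*\rangle+|\mathcal I|/r^2\big]+NL/r.
\end{aligned}$$

**3) Averaging the layers.** Sum the last inequality over $k\in[K]$ and divide by $K=r^4$. Let $\bar v=\frac1K\sum_{k=1}^K v^k$. We have $\psi(d)\ge d^+-r^2$ and $d^K_{n,I}=K(1-\bar v_n(I))$. Therefore
$$\begin{aligned}
&\mathbb E\Big[\sum_{\mathcal I}(1-\bar v_n(I))^++\langle c,\bar v\rangle\Big]\\
&\qquad\le\mathbb E\big[W^*+\langle c,u^*\rangle\big]+2\,\mathbb E|\mathcal I|/r^2+NL/r.
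\end{aligned}$$
Pairs outside $\mathcal I$ have $p^\lambda_n(I)\ge1$ and cost nothing. On $\mathcal I$ we have $p^\lambda_n(I)\ge\bar v_n(I)$. Add $N(L+1)/2+\mathbb E\langle c,v^0\rangle/r$ to both sides and use (12):
$$\mathbb E\Phi_\lambda(p^\lambda)\le\Phi^*+\frac{512+2+128}r\,\Phi^*\le(1+\delta)\Phi^*.$$

**4) Running time.** Let $C_k$ bound the work needed to run layers $0,\dots,k$ on a frame, or on a final part of one. The $M$ largest indices can be selected in time $O(N)$. Thus $C_0=O(NL)$ and
$$C_k\le C_{k-1}+LS\big(C_{k-1}+O(NKL^3)\big).$$
It follows that $C_K=N(LS)^{O(K)}=N(H/\delta)^{O(\delta^{-4})}$. ∎

## Appendix D: Proof of Theorem 4

We use two published results.

*Set splitting* ([22]; in this form [23, Lemma 3.2]). An instance consists of $m$ four-element subsets of $[\nu]$, with each element in at most three sets. An assignment $\chi:[\nu]\to\{\pm1\}$ *balances* a set if its sum over the set is zero. There is a constant $\beta\in(0,1]$ such that it is NP-hard to distinguish the following cases.

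- YES: some assignment balances every set.
- NO: every assignment leaves at least $\beta m$ sets unbalanced.

*Sampling* [24, Theorem 4]. Let $X$ and $X'$ be the sums of samples of equal size from a finite population, drawn without and with replacement, respectively. Then $\mathbb E f(X)\le\mathbb E f(X')$ for every continuous convex $f$.

We delete unused elements, so that $m\ge\nu/4$. Each set meets at most eight others. We can therefore greedily color the sets with nine colors so that sets of one color are disjoint. Fix a rational constant $\kappa$ with $0<\kappa\le(\beta/18)^{3/2}/504$.

**1) The network.** The users are the pairs $(v,i)\in[\nu]\times[4M]$, so $N=4M\nu$. Each color partitions the users into $M\nu$ sets of four, called *quads*:

- the quads $C\times\{i\}$, for each set $C$ of that color and each $i\in[4M]$;
- the quads $\{v\}\times\{4j-3,\dots,4j\}$ for $j\in[M]$, for each element $v$ that lies in no set of that color.

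Time is divided into blocks of $\Delta=\lceil20\nu\sqrt M/\kappa\rceil$ slots. Independently for each block, draw a uniform color. Then draw a uniform ordered partition of its quads into $\nu$ *groups* of $M$ quads each. The users of group $g$ are in channel state 1 in slots $2g-1$ and $2g$ of the block, and in state 2 otherwise.

The network state consists of the position in the block and the current grouping. A uniform initial position makes it stationary. Set $\omega(1)=1$, $\omega(2)=9\Delta^2$ and $\mathcal E_n=1$. The construction and the simulator take polynomial time, and $H=9\Delta^2$ is polynomial in $N$.

**2) The YES case.** Let $\chi$ balance all sets, and put $V=\{(v,i):(-1)^i\chi(v)=1\}$. Every quad has two users in $V$, so every group has $2M$. Serve $V$ in even blocks and its complement in odd blocks, always in state 1. This satisfies (1) and (3). Successive updates of a user are at most $2\Delta+2\nu-1$ slots apart. By Lemma 1,
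$$J^*\le\Delta+\nu.\tag{16}$$

**3) Imbalance in the NO case.** We claim that every fixed set $V$ of at least $N/2$ users satisfies
$$\mathbb E\sum_{g=1}^{\nu}\big(|V\cap\text{group }g|-2M\big)^+\ge\frac{\kappa N}{\sqrt M}.\tag{17}$$
The left side is monotone in $V$, so we may assume $|V|=N/2$. Give each quad the value obtained by subtracting 2 from its number of users in $V$. The values lie in $[-2,2]$, and they sum to zero for each color.

For each $i\in[4M]$, membership of $(v,i)$ in $V$ defines an assignment on $[\nu]$. Hence at least $4M\beta m\ge\beta M\nu$ of the quads $C\times\{i\}$ have nonzero value. For some color, at least a fraction $\beta/9$ of its $M\nu$ quads have nonzero value.

Condition on drawing that color, which has probability $1/9$. The total value $X$ of a fixed group is a sum of $M$ draws without replacement. Thus $\mathbb E X=0$ and
$$\mathbb E X^2\ge M\cdot\frac\beta9\cdot\frac{M\nu-M}{M\nu-1}\ge\frac{\beta M}{18}.$$
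Comparison with sampling with replacement gives $\mathbb E X^4\le16M+48M(M-1)\le48M^2$. By Hölder's inequality,
$$\mathbb E X^+=\frac{\mathbb E|X|}2\ge\frac{(\mathbb E X^2)^{3/2}}{2(\mathbb E X^4)^{1/2}}\ge\frac{(\beta/18)^{3/2}\sqrt M}{14}.$$
Multiplying by $\nu/9=N/(36M)$ proves (17).

**4) AoI in the NO case.** Take any feasible policy, and condition on the initial position. Let $A_j$ be the set of users served in state 1 during block $j$. It has at most $2M$ users from each group, so $|A_j|\le N/2$.

The complement of $A_{j-1}$ is determined before the grouping of block $j$ is drawn. Applying (17) to it shows that, in expectation, at least $\kappa N/\sqrt M$ users lie outside $A_{j-1}\cup A_j$.

Call the last $\Delta'=\Delta-2\nu$ slots of a block its *tail*. The table lists three families of windows that end in the tail of block $j$.

| The window starts in the tail of | Number of windows | Users with no state-1 update in it |
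|---|---|---|
| block $j$ | at least $\Delta'^2/2$ | all users |
| block $j-1$ | $\Delta'^2$ | users outside $A_j$ |
| block $j-2$ | $\Delta'^2$ | users outside $A_{j-1}\cup A_j$ |

In expectation, these give at least $N\Delta'^2(1+\kappa/\sqrt M)$ pairs of a user and a window per block. Each such window is empty for that user unless it contains a transmission of the user in state 2.

These windows have length at most $3\Delta$, so one transmission lies in at most $9\Delta^2$ of them. By (3), the expected long-run rate of state-2 transmissions is at most $1/(9\Delta^2)$ per user. Such transmissions therefore remove at most one window per user and slot on average. By (2),
$$J^*\ge\frac{\Delta'^2}\Delta\Big(1+\frac\kappa{\sqrt M}\Big)\ge(\Delta-4\nu)\Big(1+\frac\kappa{\sqrt M}\Big).\tag{18}$$

Put $y=\kappa/\sqrt M\le1$. The ratio of (18) to (16) is at least
$$(1-5\nu/\Delta)(1+y)\ge(1-y/4)(1+y)\ge1+y/2 .$$
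The theorem follows with $c=\kappa/3$. ∎

## Appendix E: Proof of Theorem 5

**1) Upper bound.** Let $\pi$ be feasible for Problem 2, with $J(\pi)<\infty$. Take the frame policy $u^*$ of Lemma 2 with $\zeta=\delta$.

Each user $n$ independently draws a uniform offset in $\{0,\dots,L-1\}$ and starts its frames after that many slots. In each frame it runs a private copy of $u^*$. The copy receives the real process $z_n$ and private, independent simulations of the other components. Let $\tilde p_n$ be the $n$-th output of the copy, with $\tilde p_n=0$ before the first frame.

Because the users are independent, each copy sees a network state with the correct law. The sequences $\tilde p_1,\dots,\tilde p_N$ are also independent. Averaging over the offsets gives, for every $t$,
$$\sum_n\mathbb E\tilde p_n(t)\le\frac1L\,\mathbb E\sum_n\sum_{\tau=1}^L u^*_n(\tau)\le(1+\delta)M .$$

Form $p$ by (7), generate requests by (6) with independent variables $U_n$, and truncate uniformly. By Lemma 3, the power constraints hold and Theorem 2 applies with trivial $\mathcal G$. Hence
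$$J^*-\tfrac12\le\gamma_M\Big[(1+15\delta)\big(J(\pi)-\tfrac12+\delta\big)+\delta\Big].$$
Let $\delta\to0$ and take the infimum over $\pi$.

**2) Lower bound.** Let $N=MP$ and $z_n(t)=(\theta_n+t)\bmod P$, where the phases $\theta_n$ are independent and uniform. User $n$ is in channel state 1 when $z_n(t)=0$, and in state 2 otherwise. Set $\omega(1)=\mathcal E_n=1$ and $\omega(2)=4P^2$. Serving every user whenever it is in state 1 is feasible for Problem 2. Hence $J_{\mathrm R}\le(P+1)/2$.

Now impose (1). The number $Y_P$ of users in state 1 in a given slot is binomial with parameters $MP$ and $1/P$. At least $(Y_P-M)^+$ of these opportunities are missed. We count two families of windows.

- Each missed opportunity is the only state-1 slot of its user in $P^2$ windows.
- Each user has $P(P-1)/2$ windows per period that contain no state-1 slot.

All these windows are shorter than $2P$. By (3), state-2 transmissions remove at most one of them per user and slot on average. By (2),
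$$J^*\ge\frac{P-1}2+\frac PM\,\mathbb E(Y_P-M)^+ .$$
As $P\to\infty$, the variable $Y_P$ converges in law to $Y\sim\mathrm{Poisson}(M)$. Fatou's lemma gives
$$\liminf_{P\to\infty}\frac{J^*}{J_{\mathrm R}}\ge1+\frac2M\,\mathbb E(Y-M)^+=1+\frac{2M^Me^{-M}}{M!}.$$
The asymptotic formula follows from Stirling's formula and (5). ∎
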